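# BASIS IDENTIFICATION FOR SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS WITHOUT PRINCIPAL PIVOTS

Claude

*Autonomous unpublished manuscript*

*From a solution to an optimal basis, one column at a time*

**Abstract**

Berkelaar, Jansen, Roos and Terlaky proved that any solution of a linear complementarity problem of order $n$ with a sufficient matrix can be turned into an optimal complementary basis in strongly polynomial time, using $\mathcal O(n^3)$ operations. We give a short, self-contained proof of this result by means of a simpler algorithm. It first makes the columns in the support of the solution linearly independent, and then adds one column from each missing complementary pair. Only column sufficiency is needed, and it is used once, in a three-line lemma. We also treat the reverse problem. If the data are rational, the matrix is sufficient and one solution is given, then two linear programs yield the optimal tripartition and a maximal complementary solution. The running time is polynomial in the input size, whatever the handicap of the matrix.

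**Key words:** Basis Recovery, Crossover, Linear Complementarity Problems, Sufficient Matrices, Quadratic Programming, Tripartitions, Greedy Algorithm.

## 1 Introduction

A linear complementarity problem (LCP) may have many solutions. Pivot methods end with a basic one, while interior point methods approach one of largest support. Passing from a given solution to an optimal basis is called basis identification (BI). Passing to a solution of largest support is called tripartition identification (TI). For linear programming (LP) these problems were solved by Megiddo [16] and by Balinski and Tucker [1], respectively. Berkelaar et al. [2] extended both results to LCPs with sufficient matrices, and hence to convex quadratic programming (QP).

The main theorem of [2], numbered 4.1 there, states that BI can be done in strongly polynomial time with $\mathcal O(n^3)$ operations. Its proof moves from one complementary basis to the next. For this it needs the invariance of sufficient matrices under principal pivoting, the sign properties that permit diagonal and exchange pivots, and the orthogonality of tableaus. It also has two interleaved phases.

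Our proof needs none of this, because we do not keep a full complementary basis along the way. We keep only an independent complementary set of columns, and let it grow. There are two tools.

1. Carathéodory's reduction, which makes the support of a nonnegative solution independent.
2. An extension lemma (Lemma 2.1), by which every pair that the set misses contains a column that can be added.

Each tool is applied in a single pass. The resulting algorithm differs from that of [2], but has the same input, output and complexity bound. It applies without change to column sufficient matrices, for which [2] indicates a modification.

Several ideas come from earlier work.

- Reducing the support and then extending it is the plan of Megiddo [16] for LP. Cunningham and Geelen [6] use the same plan to obtain basic solutions for rank-symmetric matrices.
- The existence of an optimal basis for a solvable sufficient LCP is well known; see also Sumita et al. [17]. As we recall, for column sufficient matrices it goes back to Cottle, Pang and Venkateswaran [5]. We have not been able to compare our argument with theirs, and claim no priority for that statement.
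- The conclusion of Lemma 2.1 is the augmentation axiom of Bouchet's multimatroids [4]. Our second phase is the corresponding greedy algorithm [3].

Our contribution to BI is the observation that this axiom is immediate from the definition of column sufficiency, and that the whole algorithmic theorem follows from it.

The polynomial TI-algorithm of [2, Theorem 5.3] solves auxiliary LCPs by an interior point method. The known bounds for such methods grow polynomially with a parameter of the matrix called its handicap [14, 15], which can be exponential in the input size [13]. For sufficient matrices and rational data we replace the auxiliary LCPs by two linear programs, so that the handicap plays no role. The Balinski-Tucker tableaus, which are an intermediate step in [2], are neither used nor constructed here.

Sets are written in calligraphic letters, $E$ is the identity matrix, and $\operatorname{supp}(v)$ is the set of indices of the nonzero coordinates of $v$. We call an algorithm *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in $n$ and, for rational input, all numbers that occur have size polynomial in the input size.

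Section 2 gives the definitions and the extension lemma. Section 3 presents the BI-algorithm and proves the main theorem. Section 4, on which that proof does not depend, deals with TI. Section 5 closes with some questions.

## 2 Sufficient Matrices and an Extension Lemma

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The problem LCP$(q,M)$ asks for $x,s\ge0$ with $-Mx+s=q$ and $x^Ts=0$. We put $v=(x,s)\in\mathbb R^{2n}$ and $A=[-M,\;E]$, and denote the columns of $A$ by $a_1,\dots,a_{2n}$. The indices $i$ and $n+i$ form a *pair*, and $\bar k$ denotes the partner of $k$. The problem then reads
$$Av=q,\qquad v\ge 0,\qquad v_kv_{\bar k}=0\ \text{ for all }k. \tag{1}$$
A vector that satisfies the first two conditions is *feasible*. One that satisfies all three is a *complementary solution*.

**Definition 2.1** *A set $\mathcal J\subseteq\{1,\dots,2n\}$ is* complementary *if it contains no pair, and* independent *if the columns $a_j$, $j\in\mathcal J$, are linearly independent. Their linear span is denoted by $\operatorname{span}(\mathcal J)$. A* basis *is an independent set with $n$ elements. It is* optimal *if it is complementary and contains the support of a feasible vector.*

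That feasible vector is then the basic solution of the basis, and it solves (1).

**Definition 2.2** [5] *The matrix $M$ is* column sufficient *if, whenever $x_i(Mx)_i\le0$ for all $i$, all these products are zero. It is* row sufficient *if $M^T$ is column sufficient, and* sufficient *if it has both properties.*

The null space of $A$ consists of the vectors $(x,Mx)$. Column sufficiency therefore says:
$$Ad=0\ \text{ and }\ d_kd_{\bar k}\le0\ \text{ for all }k\quad\Longrightarrow\quad d_kd_{\bar k}=0\ \text{ for all }k. \tag{2}$$

If $x^TMx\ge0$ for all $x$, then $M$ is sufficient, since the products in Definition 2.2 add up to $x^TMx$. This covers the optimality conditions of the convex QP problem $\min\{c^Tz+\frac12z^TQz : Fz\ge b,\ z\ge0\}$, for which
$$M=\begin{bmatrix}Q&-F^T\\F&0\end{bmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

**Lemma 2.1** *Let $M$ be column sufficient, let $\mathcal J$ be complementary, and let $k,\bar k\notin\mathcal J$. Then $a_k$ or $a_{\bar k}$ lies outside $\operatorname{span}(\mathcal J)$.*

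**Proof:**
Otherwise $a_k-a_{\bar k}\in\operatorname{span}(\mathcal J)$. So there is a vector $d$ with $Ad=0$, $d_k=1$, $d_{\bar k}=-1$, and all other nonzero coordinates in $\mathcal J$. Its product is $-1$ on the pair $\{k,\bar k\}$ and zero on every other pair, which contradicts (2). □

## 3 The Basis Identification (BI) Algorithm

### 3.1 Description

**Algorithm 3.1** BASIS IDENTIFICATION

Let a complementary solution $u$ be given. Set $v:=u$ and $\mathcal J:=\emptyset$.

**Phase I: Making the support independent.** Treat each $k\in\operatorname{supp}(u)$ once, as follows.

1. **If** $a_k\notin\operatorname{span}(\mathcal J)$, add $k$ to $\mathcal J$.
2. **Else** write $a_k=\sum_{j\in\mathcal J}\lambda_ja_j$ and set
$$v_k:=v_k-\theta,\qquad v_j:=v_j+\theta\lambda_j\quad(j\in\mathcal J),$$
where $\theta$ is the largest number that keeps $v\ge0$. If $v_k$ is still positive, the step was stopped by some $\ell\in\mathcal J$ with $\lambda_\ell<0$, and now $v_\ell=0$. In that case replace $\ell$ by $k$ in $\mathcal J$.

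**Phase II: Completing the basis.** For each pair disjoint from $\mathcal J$ in turn, add to $\mathcal J$ one member whose column lies outside the current $\operatorname{span}(\mathcal J)$.

Return $\mathcal J$ and $v$.

Phase I is the usual purification procedure of LP and works for any matrix. Phase II leaves $v$ unchanged.

### 3.2 Correctness and Strong Polynomiality

**Theorem 3.1** *Let $M$ be column sufficient (in particular, $M$ may be sufficient), and let $u$ be any complementary solution of LCP$(q,M)$. Then Algorithm 3.1 returns an optimal basis $\mathcal J$ and its basic solution $v$, with $\operatorname{supp}(v)\subseteq\operatorname{supp}(u)$. The algorithm is strongly polynomial and takes $\mathcal O(n^3)$ operations.*

**Proof:**
*Correctness.* The following properties hold initially and after each step of Phase I.

- (a) The vector $v$ is feasible.
- (b) The set $\mathcal J$ is independent and consists of treated indices.
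- (c) For $j\notin\mathcal J$ we have $v_j=0$ if $j$ has been treated, and $v_j=u_j$ otherwise.

Indeed, step 2 moves $v$ along a null vector of $A$, the exchange preserves independence because $\lambda_\ell\neq0$, and an index is left out of $\mathcal J$ or removed from it only when its coordinate is zero.

At the end of Phase I we thus have $\operatorname{supp}(v)\subseteq\mathcal J\subseteq\operatorname{supp}(u)$, so $\mathcal J$ is complementary. By Lemma 2.1 each step of Phase II is possible, and it keeps $\mathcal J$ independent and complementary. The final set meets all $n$ pairs and contains $\operatorname{supp}(v)$. Hence it is an optimal basis.

*Complexity.* We store the tableau $A_{\mathcal G}^{-1}A$ of some basis $\mathcal G\supseteq\mathcal J$, which need not be complementary. Initially $A_{\mathcal G}=E$. We have $a_k\notin\operatorname{span}(\mathcal J)$ exactly when column $k$ of the tableau has a nonzero entry in a row of $\mathcal G\setminus\mathcal J$, and a pivot on that entry lets us add $k$. Otherwise column $k$ lists the numbers $\lambda_j$, and the exchange is a pivot on $\lambda_\ell$. Each phase has at most $n$ steps, and each step costs at most one pivot and $\mathcal O(n)$ further operations. The total is $\mathcal O(n^3)$.

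Finally, let the input be rational. By Cramer's rule every tableau entry is a quotient of two minors of $A$ (cf. Edmonds [7]). By (a)–(c), the coordinates of $v$ outside $\mathcal J$ are zeros or coordinates of $u$, and the others are the unique solution of $A_{\mathcal J}v_{\mathcal J}=q-\sum_{j\notin\mathcal J}v_ja_j$. So all stored numbers have polynomial size. Every other number is obtained from stored ones by a bounded number of operations. □

This completes the proof of the main theorem. The next two remarks show how far it reaches.

**Remark 3.1** The proof uses only the conclusion of Lemma 2.1. That conclusion is also necessary, if for every $q$ and every solution $u$ there is to be an optimal basis whose basic solution has support in $\operatorname{supp}(u)$. Suppose that it fails for $\mathcal J$ and $k$. After passing to a subset with the same span, we may assume that $\mathcal J$ is independent. Let $u$ be the incidence vector of $\mathcal J$, and let $q=Au$. Then $u$ is the only solution with support in $\mathcal J$. A complementary basis with basic solution $u$ would contain $\mathcal J$ and one of $k,\bar k$, which is impossible.

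**Remark 3.2** It is not enough that all principal minors of $M$ are nonnegative. For $M=\begin{bmatrix}0&1\\0&0\end{bmatrix}$ and $q=(-1,0)^T$, the vectors $x=(0,1)^T$, $s=0$ form a solution. The only complementary basis is that of $E$, and it is infeasible.

## 4 The Tripartition Identification (TI) Algorithm

A complementary solution is *maximal* if its support contains the support of every other one. The *optimal tripartition* $(\mathcal B,\mathcal N,\mathcal T)$ of $\{1,\dots,n\}$ consists of the indices $i$ with $x_i>0$ in some solution, those with $s_i>0$ in some solution, and the rest.

### 4.1 The Solution Set in Terms of One Solution

Throughout this section $M$ is sufficient and $u$ is a complementary solution, for instance a basic one. For an index set $\mathcal J$ we write $\bar{\mathcal J}=\{\bar k:k\in\mathcal J\}$. Let $\mathcal P=\operatorname{supp}(u)$, and let $\mathcal D$ be the set of indices outside $\mathcal P\cup\bar{\mathcal P}$. Define
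$$\mathcal C=\{d: Ad=0,\ d_{\bar{\mathcal P}}=0,\ d_{\mathcal D}\ge0\},\qquad \mathcal Z=\bar{\mathcal P}\cup\{k\in\mathcal D: d_k=0\text{ for all }d\in\mathcal C\}.$$
For $d\in\mathcal C$ the vector $u+\varepsilon d$ is feasible for all small $\varepsilon>0$.

The row space of $A$ consists of the vectors $(-M^Tp,\,p)$. Row sufficiency therefore says:
$$w\text{ in the row space of }A\ \text{ and }\ w_kw_{\bar k}\ge0\ \text{ for all }k\quad\Longrightarrow\quad w_kw_{\bar k}=0\ \text{ for all }k. \tag{3}$$

Besides Farkas' lemma and the Karush-Kuhn-Tucker (KKT) conditions for linear constraints, we use the theorem of Frank and Wolfe [9]: a quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.

The first lemma adapts the fact that feasible solutions of the dual of a row sufficient LCP are complementary [11]. The second plays the part of [2, Lemma 5.1]. Its proof adapts the argument of [5] that feasible row sufficient LCPs are solvable.

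**Lemma 4.1** *The set $\mathcal Z$ is complementary.*

**Proof:**
Suppose that $k,\bar k\in\mathcal Z$. Since $\mathcal Z\cap\mathcal P=\emptyset$, both lie in $\mathcal D$. The linear function $d_k+d_{\bar k}$ vanishes on $\mathcal C$. By Farkas' lemma the row space of $A$ contains a vector $w$ with $w_{\mathcal P}=0$, $w_{\mathcal D}\ge0$ and $w_k,w_{\bar k}\ge1$. This contradicts (3). □

**Lemma 4.2** *For each $k\in\mathcal D\setminus\mathcal Z$ there is a $d\in\mathcal C$ with $d_k>0$ and $d_jd_{\bar j}=0$ for all $j\notin\{k,\bar k\}$.*

**Proof:**
Let $\mathcal H=\mathcal D\setminus\{k,\bar k\}$. The function $\frac12\sum_{j\in\mathcal H}d_jd_{\bar j}$ is nonnegative on the nonempty polyhedron $\{d\in\mathcal C:d_k\ge1\}$, so it has a minimizer $d$ there. Its gradient $g$ at $d$ has $g_j=d_{\bar j}$ for $j\in\mathcal H$, and $g_j=0$ otherwise.

The KKT conditions give $g=w+\mu$, where $w$ is in the row space of $A$, $\mu_{\mathcal P}=0$, $\mu_{\mathcal D}\ge0$, and $\mu_jd_j=0$ for $j\in\mathcal H$. Hence $w_{\mathcal P}=0$ and $w_kw_{\bar k}=\mu_k\mu_{\bar k}\ge0$, while for $j\in\mathcal H$
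$$w_jw_{\bar j}=(d_{\bar j}-\mu_j)(d_j-\mu_{\bar j})=d_jd_{\bar j}+\mu_j\mu_{\bar j}\ \ge\ d_jd_{\bar j}\ \ge\ 0 .$$
By (3), $d_jd_{\bar j}=0$ for all $j\in\mathcal H$. On the pairs that meet $\bar{\mathcal P}$ the product is zero because $d\in\mathcal C$. □

**Theorem 4.1** *Let $M$ be sufficient and let $u$ be a complementary solution. Then the complementary solutions are exactly the feasible vectors with support in $\bar{\mathcal Z}$, and one of them has support equal to $\bar{\mathcal Z}$.*

**Proof:**
By Lemma 4.1, every feasible vector with support in $\bar{\mathcal Z}$ is a complementary solution.

Conversely, suppose that a complementary solution $v$ has $v_{\bar k}>0$ for some $k\notin\mathcal Z$. If $k\in\mathcal P$, put $y=u$. Otherwise $k\in\mathcal D\setminus\mathcal Z$, and we put $y=u+\varepsilon d$, with $d$ from Lemma 4.2 and $\varepsilon>0$ small. In both cases $y$ is feasible and
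$$y_k>0=v_k,\qquad y_{\bar k}<v_{\bar k},\qquad y_jy_{\bar j}=0\ \text{ for }j\notin\{k,\bar k\}.$$
The null vector $y-v$ has a negative product on the pair $\{k,\bar k\}$. On every other pair its product is $-y_jv_{\bar j}-v_jy_{\bar j}\le0$. This contradicts (2).

Finally, let $k\in\bar{\mathcal Z}\setminus\mathcal P$. Then $k\in\mathcal D\setminus\mathcal Z$ by Lemma 4.1. The vector $d$ of Lemma 4.2 has $d_{\bar k}=0$, because $\bar k\in\mathcal Z$. So for small $\varepsilon>0$ the vector $u+\varepsilon d$ is a complementary solution whose $k$-th coordinate is positive. The average of $u$ and these solutions is feasible and has support $\bar{\mathcal Z}$. □

The second paragraph of this proof is the comparison of two solutions from [5]. The inclusion that it establishes can also be derived from the characterization of sufficient matrices by E.-Nagy and Végh [8, Theorem 1.4].

### 4.2 Description and Polynomiality

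The first step below is the familiar way of finding all implicit equalities of a linear system with one linear program [10].

**Algorithm 4.1** TRIPARTITION IDENTIFICATION

1. Maximize $\sum_{k\in\mathcal D}t_k$ subject to $d\in\mathcal C$ and $t_k\le d_k$, $t_k\le1$ for $k\in\mathcal D$. Set $\mathcal Z:=\bar{\mathcal P}\cup\{k\in\mathcal D:t_k=0\}$.
2. Find $d$ with $Ad=0$, $d_k=0$ for $k\notin\bar{\mathcal Z}$, and $d_k\ge1$ for $k\in\bar{\mathcal Z}\setminus\mathcal P$.
3. Let $\varepsilon$ be the smallest of $1$ and the numbers $u_k/(2|d_k|)$ with $k\in\mathcal P$, $d_k<0$. Return $u+\varepsilon d$ and the sets
$$\mathcal B=\{i\le n:n+i\in\mathcal Z\},\qquad\mathcal N=\{i\le n:i\in\mathcal Z\},\qquad\mathcal T=\{1,\dots,n\}\setminus(\mathcal B\cup\mathcal N).$$

**Theorem 4.2** *Let $M$ be sufficient, let $u$ be a complementary solution of LCP$(q,M)$, and let $M$, $q$ and $u$ be rational. Then Algorithm 4.1 finds a maximal complementary solution and the optimal tripartition in time polynomial in the size of $(M,q,u)$.*

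**Proof:**
Since $\mathcal C$ is a convex cone, one of its vectors has $d_k\ge1$ for all $k\in\mathcal D\setminus\mathcal Z$. So every optimal solution in step 1 has $t_k=1$ on $\mathcal D\setminus\mathcal Z$ and $t_k=0$ on $\mathcal D\cap\mathcal Z$, and $\mathcal Z$ is computed correctly.

By Theorem 4.1 there is a solution $v$ with support $\bar{\mathcal Z}$, and a large multiple of $v-u$ satisfies the system in step 2. The vector returned in step 3 is feasible and has support $\bar{\mathcal Z}$. By Theorem 4.1 it is a maximal complementary solution, and $(\mathcal B,\mathcal N,\mathcal T)$ is the optimal tripartition.

Steps 1 and 2 are linear programs whose data are the entries of $M$ and $0,\pm1$. Rational linear programs can be solved in polynomial time [12]. □

**Remark 4.1** Here row sufficiency cannot be dropped. The matrix $M=\begin{bmatrix}0&1\\0&1\end{bmatrix}$ is column sufficient, and for $q=0$ and $u=0$ we get $\mathcal Z=\emptyset$. Yet $x=(1,0)^T$, $s=0$ is a solution.

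## 5 Summary and Questions for Further Research

For a column sufficient matrix, basis identification amounts to purification followed by a greedy completion. It takes at most $2n$ ordinary pivots, and no principal pivot theory is required. For a sufficient matrix and rational data, tripartition identification from a given solution amounts to two linear programs.

We do not know whether tripartition identification is polynomial for matrices that are only column sufficient. Remark 4.1 shows that a different description of the solution set would be needed. It would also be useful to know how Algorithm 3.1 behaves in floating point arithmetic, where its free choice of the order of the columns could be used to improve stability.
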